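# Stability Analysis of a Nonlinear Vibrating String Actuated and Observed by a Single Patch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an undamped string on a nonlinear elastic foundation with coercive energy, controlled through one patch with one collocated scalar measurement. The patch has rational end points and detects every mode of the free linear string. We prove that if it also misses no motion under constant input and no mode of an equilibrium, then every finite-energy closed-loop trajectory is precompact and approaches the equilibria in the energy norm. These conditions are verified in two situations. For a prescribed foundation, an explicit short patch at the free end works for all initial data if the stiffness is bounded, and for any given bounded set of data otherwise. For a prescribed patch, a generic space-dependent foundation works for all initial data. For smooth data and a nondegenerate limit, the excess energy is $o(1/t)$, and the exponent cannot be improved. Under a convexity assumption, we also obtain convergence of the energy-based observer during set-point control.

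## I. Introduction

Energy-based control supplies a Lyapunov functional by construction. For a partial differential equation, two further facts are needed before convergence follows: the trajectories must be precompact, and every motion without dissipation must be stationary, see [1]. Both are well understood for linear plants, and have also been established when the nonlinearity is confined to the boundary or to the controller [2], [3].

If the wave equation itself is nonlinear, the large-data theory relies on damping at every point of an open set, see [4], [5], and [6] for weak convergence. Closest to our problem is the work of Joly and Laurent [7], who do not need exponential stability of the linear part. They do need a linear decay rate that is integrable in time. The finite-parameter controllers of [8] act on equations that are already damped throughout the domain.

The port-Hamiltonian (pH) description of field theories [9] accommodates nonlinear energies, and with a lumped in-domain actuator it leads to damping of rank one. This case lies outside the results above. For the patch considered here, the linear decay rate is no better than $t^{-1/2}$, which is not integrable; see [10] for the linear theory of such dampings. Moreover, vanishing dissipation says only that one spatial mean is constant, so the usual unique-continuation theorems do not apply.

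An energy-Casimir controller and an observer for a patch-actuated string were designed in [11]. Malzer, Rams, Kolar and Schöberl [12] analysed the observer error of the linear string, and proposed the closed loop and its combination with the observer for future work. Here we take up these questions for a nonlinear string. Section II introduces the model, and Section III states the placement condition and the results. The main contributions are

i) an invariance principle in which precompactness is a conclusion, valid when the patch misses no motion and no mode of an equilibrium, see Section IV, and

ii) the verification of these hypotheses for an explicit short patch under a stiffness bound, see Subsection V-A, and for every patch meeting the placement condition if the foundation is generic, see Subsection V-B.

Section VI draws the consequences for the observer. We know of no earlier large-data result on convergence in the energy norm for a semilinear wave equation whose only dissipation is bounded and of finite rank.

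## II. Controller and Observer for a Nonlinear String

Length, mass density and tension are scaled to one. The Hamiltonian density $\mathcal H=\frac12p^2+\frac12w_z^2+F(z,w)$ and the pH-equations $\dot w=\delta_p\mathcal H$, $\dot p=-\delta_w\mathcal H+gu$ give

$$
w_{tt}=w_{zz}-f(z,w)+g(z)u(t),\qquad w(t,0)=w_z(t,1)=0. \tag{1}
$$

Here $F(z,w)=\int_0^wf(z,s)\,ds$, and $g$ is the indicator function of the patch $[a,b]$, $0\le a<b\le1$. Throughout, we assume

$$
f\in C^3([0,1]\times\mathbb R),\qquad F(z,w)\ge -C(1+|w|). \tag{2}
$$

Neither monotonicity nor an upper growth bound is required. With $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ referring to $L^2(0,1)$, put $q=\langle g,w\rangle$. The collocated output is $y=\dot q=\langle g,p\rangle$.

The control law of [11, Eq. (28)] has the form

$$
u=u_0-c_1q-c_2y,\qquad u_0\in\mathbb R,\quad c_1\ge0,\quad c_2>0. \tag{3}
$$

The observer of [11], [12] becomes

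$$
\hat w_{tt}=\hat w_{zz}-f(z,\hat w)+gu+kg(y-\hat y),\qquad k>0, \tag{4}
$$

with the same boundary conditions, $\hat q=\langle g,\hat w\rangle$ and $\hat y=\dot{\hat q}$.

Let $H_C^1=\{v\in H^1(0,1):v(0)=0\}$, with norm $\|v_z\|$ and dual $H^{-1}$. Let $A=-\partial_z^2$ with the boundary conditions of (1). The state $\chi=(w,p)$ is considered in the spaces

$$
\mathcal X_1=\mathcal D(A)\times H_C^1,\qquad \mathcal X=H_C^1\times L^2,\qquad \mathcal X_{-1}=L^2\times H^{-1}.
$$

We often use $\|v\|_\infty\le\|v_z\|$ and $\|v\|_\infty^2\le2\|v\|\|v_z\|$ for $v\in H^1_C$. A *solution* is a mild solution that is continuous in $\mathcal X$. The nonlinearity is continuously differentiable and Lipschitz on bounded subsets of $\mathcal X$. Hence the equations are locally well posed, and (1), (3) has solutions of class $C^1$ in $\mathcal X$ for data in $\mathcal X_1$ [13, Sec. 6.1].

To treat plant and observer together, write an arbitrary input as $u=u_0-c_1q+r$. Set

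$$
\mathscr U(w)=\int_0^1\big(\tfrac12w_z^2+F(z,w)\big)dz+\tfrac{c_1}2q^2-u_0q,\qquad \mathscr H_{cl}=\mathscr U(w)+\tfrac12\|p\|^2 .
$$

Then

$$
\dot{\mathscr H}_{cl}=ry,\qquad \mathscr H_{cl}\ge\tfrac14\|\chi\|_{\mathcal X}^2-C, \tag{5}
$$

with $C$ independent of the patch, so solutions are global. If $r=\nu-cy$ with $c>0$, then

$$
\dot{\mathscr H}_{cl}\le-\tfrac c2y^2+\tfrac1{2c}\nu^2. \tag{6}
$$

Thus $\sup_t\|\chi\|_{\mathcal X}$ and $\|y\|_{L^2}$ are bounded in terms of $\|\chi(0)\|_{\mathcal X}$ and $\|\nu\|_{L^2}$. In particular, $y,r\in L^2(0,\infty)$ under (3).

Let $\mathcal S$ be the set of closed-loop equilibria, that is, of critical points of $\mathscr U$. We call $w_*\in\mathcal S$ *nondegenerate* if

$$
\mathcal L=A+f_w(\cdot,w_*)+c_1g\langle g,\cdot\rangle
$$

is injective.

## III. Patch Placement and Stability Results

The eigenfunctions of $A$ are $\varphi_j=\sqrt2\sin\omega_jz$, where $\omega_j=(j-\frac12)\pi$. The group $S(t)$ of the free string $v_{tt}+Av=0$ therefore satisfies

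$$
S(2)=-I. \tag{7}
$$

The coefficients $g_j=\langle g,\varphi_j\rangle$ obey

$$
\omega_jg_j=2\sqrt2\,\sin\frac{\omega_j(a+b)}2\,\sin\frac{\omega_j(b-a)}2. \tag{8}
$$

Besides the length, which is considered in [12], the midpoint matters as well. For instance, $a+b=4/3$ gives $g_2=0$.

**Definition.** The patch is *regular* if $a,b$ are rational and neither $a+b$ nor $b-a$, written in lowest terms, has a numerator divisible by $4$.

By (8), a rational patch is regular exactly when no $g_j$ vanishes. Regular patches are dense, as $a=2i/2^m$, $b=(2j+1)/2^m$ shows. For a regular patch, (8) is periodic in $j$ and hence bounded away from zero. The functions $\cos\omega_jt$, $\sin\omega_jt$ are orthonormal on $(0,2)$, so free solutions with initial state $\chi_0$ satisfy

$$
\Big\|\tfrac{d}{dt}\langle g,v\rangle\Big\|_{L^2(0,2)}\asymp\|\chi_0\|_{\mathcal X_{-1}},\qquad
\Big\|\tfrac{d^2}{dt^2}\langle g,v\rangle\Big\|_{L^2(0,2)}\asymp\|\chi_0\|_{\mathcal X}. \tag{9}
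$$

For $R\in(0,\infty]$ we introduce two conditions.

**(H1) No hidden motion.** Every solution of (1) on $\mathbb R$ with constant input, $y\equiv0$ and $|w|\le R$ is stationary.

**(H2) No hidden mode.** If $w_*\in\mathcal S$ and $|w_*|\le R$, no eigenfunction of $A+f_w(\cdot,w_*)$ is orthogonal to $g$.

**Theorem 1.** *Let the patch be regular and let (H1), (H2) hold. Consider a solution with $|w|\le R$ and $y,r\in L^2(0,\infty)$.*

*(a) Its trajectory is precompact in $\mathcal X$, and $\operatorname{dist}_{\mathcal X}(\chi(t),\mathcal S\times\{0\})\to0$.*

*(b) If one of its limit points $w_*$ is nondegenerate, then $\chi(t)\to(w_*,0)$ in $\mathcal X$ and $q-\langle g,w_*\rangle\in L^2(0,\infty)$.*

*(c) If, in the situation of (b), the input is (3) and $\chi(0)\in\mathcal X_1$, then $\mathscr H_{cl}(t)-\mathscr U(w_*)=o(1/t)$.*

**Theorem 2.** *Suppose that $|f_w|\le M$ for $|w|\le R$, and let $n$ be an integer with*

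$$
n\ge\max\{2,\;4M\cosh\sqrt M\}.
$$

*Then the patch $[1-1/n,1]$ is regular, and (H1), (H2) hold for all $u_0,c_1$. Moreover, two solutions with $|w|\le R$ that have the same input and the same $q$ on $[0,4]$ coincide there.*

If $f_w$ is bounded, one takes $R=\infty$. For example, the patch $[6/7,1]$ handles all finite-energy data of the sine-Gordon string $f=\sin w$. For any other $f$ satisfying (2), such as $w^3$, fix $u_0,c_1$ and a bounded set of initial data. Under (3), relation (5) gives an $R$ that is independent of the patch, and Theorem 2 then supplies the patch.

Let $\Psi$ be the closure of $C_c^\infty([0,1]\times\mathbb R)$ in the uniform $C^3$-norm. This is a separable Banach space, and $f+\psi$ satisfies (2) for every $\psi\in\Psi$.

**Theorem 3.** *Fix a regular patch, $f$, $u_0$ and $c_1$. For a residual set of $\psi\in\Psi$, the string with restoring force $f+\psi$ satisfies (H1), (H2) with $R=\infty$, and all its equilibria are nondegenerate. Consequently, for every $c_2>0$, every finite-energy solution of the closed loop converges in $\mathcal X$ to an equilibrium.*

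*Remark 1.* No patch works for all $f$. Choose a smooth $\phi$ with $\phi(0)=\phi'(1)=0$ and $\int_a^b\phi=0$, which has exactly one further zero and is affine near both zeros. For large $\omega$, the force $f=(\omega^2+\phi''/\phi)w$ satisfies (2) and admits the hidden motion $\phi(z)\cos\omega t$.

## IV. Convergence of the Trajectories

In this section Theorem 1 is proved. By (9), the output controls the state only in $\mathcal X_{-1}$, one derivative below the energy. We first transfer this weak estimate to time increments of the nonlinear solution. We then recover the missing derivative from a cancellation caused by (7).

### A. Observability near an Equilibrium

**Lemma 1.** *Let the patch be regular. Let $V_*\in L^\infty(0,1)$ be such that no eigenfunction of $A+V_*$ is orthogonal to $g$. There are $\varepsilon,C>0$ such that, whenever $|V(t,z)-V_*(z)|\le\varepsilon$, the solutions of*

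$$
v_{tt}+Av+Vv+c_1g\langle g,v\rangle=g\nu
$$

*satisfy*

$$
\max_{[0,3]}\|(v,v_t)\|_{\mathcal X_{-1}}^2\le C\int_0^3\big(\langle g,v\rangle^2+\langle g,v_t\rangle^2+\nu^2\big)dt. \tag{10}
$$

*If $\mathcal L=A+V_*+c_1g\langle g,\cdot\rangle$ is injective, the term $\langle g,v\rangle^2$ may be omitted.*

*Proof.* We use the compactness-uniqueness method of [14]. First let $V=V_*$ and $\nu=0$. For $2\le\tau\le3$, map the initial state in $\mathcal X_{-1}$ to the outputs occurring in (10), taken in $L^2(0,\tau)$. The operator $\mathcal L-A$ is compact from $L^2$ to $H^{-1}$. By (9) and Duhamel's formula, the output map is thus a compact perturbation of an operator that is bounded below. It has closed range and a finite-dimensional kernel $N_\tau$.

The kernels decrease with $\tau$, so $N_{\tau_1}=N_{\tau_2}$ for some $2\le\tau_1<\tau_2\le3$. This space is invariant under the flow. If it were nontrivial, its complexification would contain a solution $e^{\lambda t}\phi$ with $\phi\ne0$ and $\mathcal L\phi=-\lambda^2\phi$. The vanishing output gives $\langle g,\phi\rangle=0$; in the second version of the lemma this uses $\lambda\ne0$. Then $\phi$ is an eigenfunction of $A+V_*$ orthogonal to $g$, a contradiction. Hence $N_3=\{0\}$ and (10) holds.

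In general, regard $(V_*-V)v+g\nu$ as a source. Its contribution to the state and the outputs is at most $C(\varepsilon\max\|v\|+\|\nu\|_{L^2})$, and the first term is absorbed for small $\varepsilon$. ∎

### B. Precompactness

*Step 1: limits in the uniform norm.* By (5), $\chi$ is bounded in $\mathcal X$, so $w$ is uniformly Hölder continuous in $(t,z)$. For any $t_n\to\infty$, a subsequence of $w(t_n+\cdot)$ converges locally uniformly on $\mathbb R\times[0,1]$. Pass to the weak limit in Duhamel's formula. Since $y,r\in L^2$, the limit is a solution with constant $q$ and constant input $u_0-c_1q$. By (H1), it is an element of $\mathcal S$. The set $\Omega$ of these limits is compact in $C[0,1]$.

*Step 2: increments.* For $0<h\le2$ let $D_h\zeta(t)=\zeta(t+h)-\zeta(t)$. Put $e=D_hw$ and $w^\theta=w+\theta e$. Then

$$
e_{tt}+Ae+V_he+c_1g\langle g,e\rangle=gD_hr,\qquad V_h=\int_0^1f_w(z,w^\theta)\,d\theta. \tag{11}
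$$

By (H2), Lemma 1 applies to $V_*=f_w(\cdot,w_*)$ for each $w_*\in\Omega$. Step 1 and a finite covering of $\Omega$ give a time $t_0$ such that (10) applies to (11) on every interval $[t,t+3]$, $t\ge t_0$, with one constant for all $h$. Integration over $t$ yields

$$
\int_{t_0}^\infty\|(e,e_t)\|_{\mathcal X_{-1}}^2dt\le C\eta_h^2,\qquad
\eta_h^2:=\int_{t_0}^\infty\big(|D_hq|^2+|D_hy|^2+|D_hr|^2\big)dt. \tag{12}
$$

We have $\|D_hq\|_{L^2}\le h\|y\|_{L^2}$, and translations are continuous in $L^2$. Hence $\eta_h$ is bounded on $(0,2]$ and tends to $0$ with $h$. Also $\|e(t)\|\le Ch$. In this subsection, constants are independent of $h$ and remain valid if $t_0$ is increased.

*Step 3: approximate sign reversal.* Define

$$
m(t)=\|w(t+2)-w(t)\|+\|p(t+2)+p(t)\|.
$$

With $G=gu-f(\cdot,w)$, relation (7) gives

$$
p(t+2)+p(t)=\int_0^2\cos\big((2-s)A^{1/2}\big)G(t+s)\,ds.
$$

Because $\sin2\omega_j=0$, a source independent of $s$ contributes nothing to this integral. Subtracting $g(u_0-c_1q(t))-f(\cdot,w(t))$ from $G(t+s)$, we obtain

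$$
\|p(t+2)+p(t)\|\le C\int_0^2\big(\|D_sw(t)\|+|r(t+s)|\big)ds.
$$

By (12) and Minkowski's inequality, $m\in L^2(t_0,\infty)$. Thus

$$
\delta:=\sup_{t\ge t_0}\|p(t)\|+\|m\|_{L^2(t_0,\infty)}<\infty.
$$

Applying (7) and Duhamel's formula in $\mathcal X$ to (11), we also find

$$
\|e(t+2)+e(t)\|_\infty\le\beta(t):=C\int_t^{t+2}\big(\|e\|+|D_hr|\big)ds,\qquad \|\beta\|_{L^2(t_0,\infty)}\le C\eta_h. \tag{13}
$$

*Step 4: the energy of the increments.* Let $\Sigma_h=\sup_{t\ge t_0}\|D_h\chi(t)\|_{\mathcal X}$, which is finite. The energy identity for (11) is

$$
\frac d{dt}\Big(\|D_h\chi\|_{\mathcal X}^2+c_1|D_hq|^2+\int_0^1V_he^2dz\Big)=2D_hr\,D_hy+J, \tag{14}
$$

where

$$
J=\int_0^1\!\!\int_0^1\kappa\,p^\theta e^2\,dz\,d\theta,\qquad \kappa=f_{ww}(z,w^\theta),\qquad p^\theta=w^\theta_t.
$$

The direct bound

$$
|J|\le C\|e\|_\infty^2\le C\|e\|\Sigma_h\le Ch\Sigma_h
$$

together with (12) makes $J$ only square integrable. However, the factors $p^\theta,e,e$ all nearly change sign after time $2$. Marking values at $t+2$ by a subscript $+$, we write

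$$
\kappa_+p^\theta_+e_+^2+\kappa p^\theta e^2
=\kappa_+p^\theta_+(e_++e)(e_+-e)+\kappa_+(p^\theta_++p^\theta)e^2-(\kappa_+-\kappa)p^\theta e^2.
$$

Since $f\in C^3$, both $\|p^\theta_++p^\theta\|$ and $\|\kappa_+-\kappa\|$ are at most $C(m(t)+m(t+h))$. Using (13) for the first term and $\|e\|_\infty^2\le2\|e\|\Sigma_h$ for the other two, we get

$$
|J(t)+J(t+2)|\le C\delta\beta(t)\big(\|e(t)\|+\|e(t+2)\|\big)+C\big(m(t)+m(t+h)\big)\|e(t)\|\Sigma_h.
$$

Each term is now a product of two square-integrable functions, and so

$$
\int_{t_0}^\infty|J(t)+J(t+2)|\,dt\le C\delta\eta_h(\eta_h+\Sigma_h).
$$

Furthermore,

$$
2\int_{t_0}^tJ=\int_{t_0}^t\big(J(s)+J(s+2)\big)ds+\int_{t_0}^{t_0+2}J-\int_t^{t+2}J,
$$

and the direct bound covers the last two integrals. Integrating (14) therefore gives, for all $t\ge t_0$,

$$
\|D_h\chi(t)\|_{\mathcal X}^2-2\int_{t_0}^tD_hr\,D_hy\,ds
\le\|D_h\chi(t_0)\|_{\mathcal X}^2+Ch(h+\Sigma_h)+C\delta\eta_h(\eta_h+\Sigma_h). \tag{15}
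$$

The integral term is at most $\eta_h^2$ in modulus. Taking the supremum and using Young's inequality, we conclude that

$$
\Sigma_h\le C\big(\|D_h\chi(t_0)\|_{\mathcal X}+h+\eta_h\big)\to0\qquad(h\to0).
$$

*Step 5: compactness.* The trajectory is thus uniformly continuous in $\mathcal X$, and we finish by the averaging argument used, for instance, in [15]. Fix $h$ and let $(\bar w,\bar p)=h^{-1}\int_t^{t+h}\chi\,ds$. Then

$$
\bar p=h^{-1}D_hw,\qquad A\bar w=h^{-1}\Big(\int_t^{t+h}G\,ds-D_hp\Big).
$$

These averages are bounded in $\mathcal X_1$ uniformly in $t$, and hence precompact in $\mathcal X$. For $t\ge t_0$ they differ from $\chi(t)$ by at most $\sup_{s\le h}\Sigma_s$. So the trajectory is precompact.

Step 1 gives $D_hw(t)\to0$ as $t\to\infty$, and the same approximation yields $\|p(t)\|\to0$. The limit set in $\mathcal X$ is therefore $\Omega\times\{0\}$. This proves (a).

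### C. Convergence and Decay Rate

The limit set is connected. At a nondegenerate equilibrium, $\mathcal L:H_C^1\to H^{-1}$ is an isomorphism, so that

$$
\|w-w_*\|_{H^1_C}\le C\|\mathscr U'(w)\|_{H^{-1}} \tag{16}
$$

near $w_*$. In particular $w_*$ is isolated, and $\Omega=\{w_*\}$. The second version of Lemma 1, applied to $w-w_*$, gives

$$
\|w(t)-w_*\|^2\le C\int_t^{t+3}(y^2+r^2)\,ds
$$

for large $t$. This proves (b).

For (c), we have $D_hr=-c_2D_hy$. With $Y_h=\|D_hy\|_{L^2(t_0,\infty)}$, it follows that $\eta_h\le C(h+Y_h)$. Then (15) implies

$$
\Sigma_h^2+Y_h^2\le C\big(\|D_h\chi(t_0)\|_{\mathcal X}^2+h^2\big)+C\delta\big(\Sigma_h^2+Y_h^2\big).
$$

By (a), $\delta\to0$ as $t_0\to\infty$. Fix $t_0$ so that $C\delta\le\frac12$. Since $\chi$ is $C^1$, we obtain $\eta_h=O(h)$. Dividing (12) by $h^2$ and applying Fatou's lemma gives

$$
p\in L^2(t_0,\infty;L^2),\qquad w_{tt}\in L^2(t_0,\infty;H^{-1}).
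$$

Now $\mathscr U'(w)=-w_{tt}-c_2gy$, so by (16) the function $\|\chi-(w_*,0)\|_{\mathcal X}^2$ is integrable. Up to a constant, it dominates the nonnegative, nonincreasing function $\mathscr H_{cl}-\mathscr U(w_*)$. The latter is therefore $o(1/t)$, and Theorem 1 is proved. ∎

*Remark 2.* The exponent is optimal already for $f=0$, $u_0=c_1=0$. The state $(\varphi_j/\omega_j,0)$ has norm $1$ in $\mathcal X$ and $\omega_j$ in $\mathcal X_1$, and its free output is $y_0=-g_j\sin\omega_jt$. The difference of the damped and free solutions has energy $-c_2\int_0^ty(y-y_0)\ge0$, whence $\int_0^ty^2\le g_j^2t$. Thus $\|\chi(t)\|_{\mathcal X}^2\ge\frac12$ for $t\le\omega_j^2/(32c_2)$. By the uniform boundedness principle, no energy decay $O(t^{-\alpha})$ with $\alpha>1$ can hold for all data in $\mathcal X_1$.

## V. Exclusion of Hidden Motions and Modes

### A. A Short Patch at the Free End

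We now prove Theorem 2. As in [16], the roles of space and time are exchanged. A wave missed by a patch of length $1/n$ is nearly periodic with period $2/n$, whereas a round trip of duration $2$ nearly reverses its sign. The following lemma shows that the two properties are incompatible.

**Lemma 2.** *Let $n$ and the patch be as in Theorem 2. Let $v_{tt}+Av+Vv=0$ on $[0,4]$, where $|V(t,z)|\le M$. Then $\gamma=v(\cdot,1)$ and $q=\langle g,v\rangle$ satisfy*

$$
\|\gamma\|_{L^2(0,4)}\le8n\big(\|q\|_{L^2(0,4)}+\|\dot q\|_{L^2(0,4)}\big).
$$

*If $q=0$ on $[0,4]$, then $v=0$.*

*Proof.* In this proof, $\|\cdot\|$ is the $L^2$-norm in time over the interval on which the function is defined. Put $\ell=1/n$ and $\Gamma=M\cosh\sqrt M$, and use $x=1-z$ as the spatial coordinate. The free-end condition and d'Alembert's formula give, for $x\le t\le4-x$,

$$
v(t,x)=\tfrac12\big(\gamma(t+x)+\gamma(t-x)\big)+I(t,x),\qquad
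I(t,x)=\tfrac12\int_0^x\!\!\int_{t-x+\xi}^{t+x-\xi}(Vv)(s,\xi)\,ds\,d\xi.
$$

The function $N(x)=\|v(\cdot,x)\|_{L^2(x,4-x)}$ obeys $N(x)\le\|\gamma\|+M\int_0^x(x-\xi)N(\xi)\,d\xi$. Consequently,

$$
N(x)\le\|\gamma\|\cosh(\sqrt Mx),\qquad \|I(\cdot,x)\|\le\tfrac12\Gamma x^2\|\gamma\|,\qquad \|I_t(\cdot,x)\|\le\Gamma x\|\gamma\|. \tag{17}
$$

For $t\in[\ell,4-\ell]$, let $\bar\gamma(t)$ be the mean of $\gamma$ over $[t-\ell,t+\ell]$, and let $\Delta(t)=\gamma(t+\ell)-\gamma(t-\ell)$. From $q=\ell\bar\gamma+\int_0^\ell I\,dx$ and its time derivative, we find

$$
\|\bar\gamma\|\le n\|q\|+\tfrac16\Gamma\ell^2\|\gamma\|,\qquad \|\Delta\|\le2\|\dot q\|+\Gamma\ell^2\|\gamma\|.
$$

Set $\gamma^\pm(t)=\gamma(t+1)\pm\gamma(t-1)$ on $[1,3]$. The function $\gamma^-$ is a telescoping sum of $n$ translates of $\Delta$, so

$$
\|\gamma^-\|\le2n\|\dot q\|+\Gamma\ell\|\gamma\|.
$$

The clamped end gives $\gamma^+=-2I(\cdot,1)$, and thus $\|\dot\gamma^+\|\le2\Gamma\|\gamma\|$. Compare $\gamma^+(t)$ with its mean over $[t,t+2\ell]$ if $t\le2$, and over $[t-2\ell,t]$ if $t\ge2$. On each half of $[1,3]$, the difference has norm at most $\ell\|\dot\gamma^+\|$, and the mean is a sum of two translates of $\bar\gamma$. Since $\ell\le\frac12$,

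$$
\|\gamma^+\|\le\sqrt2\big(\ell\|\dot\gamma^+\|+2\|\bar\gamma\|\big)\le\sqrt2\big(2n\|q\|+\tfrac{13}6\Gamma\ell\|\gamma\|\big).
$$

Finally, $\|\gamma^+\|^2+\|\gamma^-\|^2=2\|\gamma\|^2$. Hence

$$
\|\gamma\|\le2n(\|q\|+\|\dot q\|)+3\Gamma\ell\|\gamma\|,
$$

and $3\Gamma\ell\le\frac34$ gives the estimate. If $q=0$, then (17) shows that $v=0$ for $1\le t\le3$, and uniqueness extends this to $[0,4]$. ∎

*Proof of Theorem 2.* The patch is regular, because $a+b=(2n-1)/n$ and $b-a=1/n$. The difference of two solutions with the same input and $|w|\le R$ satisfies the equation in Lemma 2, which proves the last assertion. Applying it to $w$ and $w(\cdot+h)$ gives (H1). For (H2), suppose that $(A+f_w(\cdot,w_*))\phi=\lambda\phi$ and $\langle g,\phi\rangle=0$. Lemma 2, applied to the real function $\cos(\sqrt\lambda\,t)\phi$, gives $\phi=0$. ∎

### B. An Arbitrary Regular Patch

For Theorem 3 we need a form of Henry's transversality theorem [17, Ch. 5], whose short proof is included. Step 1 below is an argument of the type introduced in [18]. A finite-dimensional counterpart of the generic validity of (H1) is found in [19].

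Let $\Phi:\Psi\times Z\to Y$ be a $C^1$-map of Banach spaces, with $Z$ separable. Call a zero $(\psi,\xi)$ *removable* if $B=D_\xi\Phi$ has closed range and finite-dimensional kernel there, and

$$
\dim(\operatorname{ran}D\Phi/\operatorname{ran}B)>\dim\ker B.
$$

This holds in particular if $B$ is Fredholm of index $-1$ and $D\Phi$ is onto.

**Lemma 3.** *The set of $\psi$ for which $\Phi(\psi,\cdot)$ has a removable zero is meagre.*

*Proof.* At a removable zero let $d=\dim\ker B$, and let $P$ be a bounded projection onto $\ker B$. Choose a subspace $\Psi_0$ of dimension $d+1$ on which $D_\psi\Phi$ is injective modulo $\operatorname{ran}B$. The map $(\vartheta,\xi)\mapsto(D_\psi\Phi\,\vartheta+B\xi,P\xi)$ on $\Psi_0\times Z$ is injective with closed range, and hence bounded below. Therefore any two zeros in a small closed ball around the given one satisfy

$$
\|\xi-\xi'\|\le C\big(\|P(\xi-\xi')\|+\|\psi-\psi'\|\big),
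$$

$$
\|\psi-\psi'\|\le C\|P(\xi-\xi')\|\qquad\text{if }\psi-\psi'\in\Psi_0.
$$

Project the zeros in this ball to $\Psi$. The resulting set is closed, by the first inequality and the finite rank of $P$. By the second, it meets each translate of $\Psi_0$ in a Lipschitz image of a subset of $\mathbb R^d$, so it has no interior. Countably many such balls cover all removable zeros. ∎

*Proof of Theorem 3.* From now on $\mathscr U$ and $\mathcal L$ are formed with $f+\psi$.

*Step 1: equilibria.* A hidden mode corresponds to a zero of

$$
\Phi(\psi;w,\phi,\lambda)=\big(\mathscr U'(w),\ (A+(f+\psi)_w(\cdot,w)-\lambda)\phi,\ \|\phi\|^2-1,\ \langle g,\phi\rangle\big).
$$

For fixed $\psi$, this map from $\mathcal D(A)^2\times\mathbb R$ to $(L^2)^2\times\mathbb R^2$ is Fredholm of index $-1$. Let $(\zeta_0,\zeta_1,\alpha_1,\alpha_2)$ annihilate the range of $D\Phi$ at a zero. Varying $\psi$ by $\vartheta_0(z)+\vartheta_1(z)w$, cut off for large $|w|$, gives $\zeta_0=0$ and $\zeta_1\phi=0$. An eigenfunction has finitely many zeros, so $\zeta_1=0$. Varying $\phi$ gives $2\alpha_1\phi+\alpha_2g=0$, and $\alpha_1=\alpha_2=0$ by orthogonality. All zeros are thus removable, and (H2) holds outside a meagre set.

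A degenerate equilibrium corresponds to a zero of $(\mathscr U'(w),\mathcal L\phi,\|\phi\|^2-1)$, which has index $-1$ on $\mathcal D(A)^2$. As before, an annihilator satisfies $\zeta_0=0$, $\zeta_1\phi=0$ and $\mathcal L\zeta_1+2\alpha_1\phi=0$. Pairing with $\phi$ gives $\alpha_1=0$. Under (H2), the functional $\langle g,\cdot\rangle$ is injective on $\ker\mathcal L$. So $\zeta_1$ is a multiple of $\phi$, and hence zero. By Lemma 3, all equilibria are nondegenerate outside a second meagre set.

*Step 2: two linear facts.* Let $v_{tt}+Av=G$ on $Q_T=[-T,T]\times[0,1]$, with initial state $\chi_0$, and write $q_v=\langle g,v\rangle$. Extend all functions to the line, oddly at $0$ and evenly at $1$. Integration of $v_t\pm v_z$ along characteristics, Minkowski's inequality and $\ddot q_v=v_z(\cdot,b)-v_z(\cdot,a)+\int_a^bG\,dz$ give

$$
\sup_t\|(v,v_t)\|_{\mathcal X}+\sup_z\|(v_t,v_z)(\cdot,z)\|_{L^2_t}+\|\ddot q_v\|_{L^2_t}
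\le C_T\big(\|\chi_0\|_{\mathcal X}+\|G\|_{L^1_zL^2_t}\big). \tag{18}
$$

Next, put $\mathcal N\zeta(t)=\zeta(t+1)+\zeta(t-1)$ and

$$
K(s,\cdot)=A^{-1/2}\sin\big((1-|s|)_+A^{1/2}\big)g,\qquad\text{that is,}\qquad
K(s,z)=\tfrac12\int_{|\xi-z|\le1-|s|}g(\xi)\,d\xi,
$$

with $g$ extended as above. The kernel $K$ is continuous, and piecewise linear with compact support in $s$. Thus $\mu_z=\partial_s^2K(\cdot,z)$ is a finite combination of Dirac masses. Since $\cos\omega_j=0$, Duhamel's formula gives $\mathcal Nq_v=\int_0^1K(\cdot,z)*G(\cdot,z)\,dz$. Hence

$$
\mathcal N\ddot q_v=\mathcal TG:=\int_0^1\mu_z*G(\cdot,z)\,dz\qquad\text{on }(1-T,T-1). \tag{19}
$$

By (18), $\mathcal T$ is bounded from $L^1_zL^2_t$ to $L^2$.

*Step 3: reduction to nonremovable motions.* For integers $T\ge2$, let

$$
\Phi_T(\psi;\chi_0,\sigma)=\ddot q\in L^2(-T,T),
$$

where $w$ is the solution with force $f+\psi$, initial state $\chi_0\in\mathcal X$ and constant input $\sigma$. The implicit function theorem, applied to Duhamel's formula in $C(Q_T)$, and (18) show that $\Phi_T$ is $C^1$. A solution with constant input and $y\equiv0$ is a zero of every $\Phi_T$. By Lemma 3, it suffices to prove that *such a solution $w$ is stationary if it is removable for no $T$*. Note that $w$ is bounded in $\mathcal X$ on $\mathbb R$, by conservation of energy.

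The derivative of $\Phi_T$ in the direction $(\vartheta,\chi_0',\sigma')$ is $\ddot q_v$, where $v$ has initial state $\chi_0'$ and

$$
v_{tt}+Av=-Vv-\vartheta(\cdot,w)+g\sigma',\qquad V=(f+\psi)_w(\cdot,w).
$$

For $\vartheta=0$, the right-hand side depends compactly on $(\chi_0',\sigma')$ in $L^2(Q_T)$. By (9) and (18), $B$ therefore has closed range and finite-dimensional kernel. By (19), $\mathcal NB$ is compact.

As the zero is not removable, $\operatorname{ran}D\Phi_T$ is the sum of $\operatorname{ran}B$ and a finite-dimensional space. The open mapping theorem then shows that $\mathcal N$ is compact on $\operatorname{ran}D\Phi_T$.

Now take $\chi_0'=0$, $\sigma'=0$ and all $\vartheta\in\Psi$ with $\int_0^1\sup_w|\vartheta(z,w)|\,dz\le1$. By (18) and Gronwall's inequality, the functions $\ddot q_v$ are bounded in $L^2$, and the functions $Vv$ form a precompact subset of $L^2(Q_T)$. Hence all the functions

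$$
\mathcal T\vartheta(\cdot,w)=-\mathcal N\ddot q_v-\mathcal T(Vv) \tag{20}
$$

lie in one compact subset of $L^2(1-T,T-1)$.

*Step 4: oscillating perturbations.* Fix $z\in(a,b)$ and write $\mu_z=\sum_l\alpha_l\delta_{s_l}$. The functions $\gamma_l(t)=w(t-s_l,z)$ belong to $H^1_{loc}$ by (18). In (20), take for $\vartheta$ the product of an approximate Dirac mass at $z$ with $\cos\lambda w$ or $\sin\lambda w$, cut off outside the range of $w$. Since $K$ and $w$ are continuous, we may pass to the limit in distributions. As $T$ is arbitrary, the family

$$
\sum_l\alpha_le^{i\lambda\gamma_l},\qquad\lambda\in\mathbb R,
$$

is precompact in $L^2_{loc}(\mathbb R)$.

On the other hand, $\dot\gamma_je^{-i\lambda\gamma_j}=\frac i\lambda\frac d{dt}e^{-i\lambda\gamma_j}$ tends weakly to zero in $L^2_{loc}$ as $\lambda\to\infty$. For each test function $\zeta$, it follows that

$$
\int\zeta\,\dot\gamma_j\sum_l\alpha_le^{i\lambda(\gamma_l-\gamma_j)}dt\to0.
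$$

Average over $\lambda\in[0,\Lambda]$ and let $\Lambda\to\infty$. Dominated convergence gives

$$
\dot\gamma_j(t)\sum_{l:\,\gamma_l(t)=\gamma_j(t)}\alpha_l=0\qquad\text{for almost every }t.
$$

Moreover, $\dot\gamma_l=\dot\gamma_j$ almost everywhere on $\{\gamma_l=\gamma_j\}$. Grouping the indices by the value of $\gamma_l(t)$, we obtain $\sum_l\alpha_l\dot\gamma_l=0$. In other words,

$$
K(\cdot,z)*\partial_t^3w(\cdot,z)=0\quad\text{on }\mathbb R,\qquad\text{for every }z\in(a,b). \tag{21}
$$

*Step 5: stationarity.* Let $\widetilde K(\omega,z)$ be the Fourier transform of $K$ in $s$. For $z\in(a,b)$ it is entire in $\omega$. It is not identically zero, because $K(s,z)=1-|s|$ for $|s|$ slightly below $1$. By (21), the Fourier transform of the bounded function $w(\cdot,z)$ is supported in the discrete set $\{\omega:\omega\widetilde K(\omega,z)=0\}$.

Boundedness excludes derivatives of Dirac masses, so this transform consists of point masses. Up to a fixed factor, their weights $W_\omega(z)$ are the mean values of $w(t,z)e^{-i\omega t}$. They are continuous in $z$, since $|w(t,z)-w(t,z')|\le C|z-z'|^{1/2}$ uniformly in $t$.

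A direct calculation gives

$$
\langle\widetilde K(\omega,\cdot),\varphi_j\rangle=\frac{2g_j\cos\omega}{\omega_j^2-\omega^2},\qquad (A-\omega^2)\widetilde K(\omega,\cdot)=2g\cos\omega .
$$

Suppose that $\omega$ is real and $\widetilde K(\omega,\cdot)$ vanishes on a subinterval of $(a,b)$. The second identity forces $\cos\omega=0$, so $\omega=\pm\omega_j$ for some $j$. Uniqueness for the differential equation then gives $\widetilde K(\omega,\cdot)\equiv0$. But its $j$th coefficient is $g_j\sin(\omega_j)/\omega_j\ne0$, a contradiction.

For each $\omega\ne0$, the weight $W_\omega$ therefore vanishes on a dense subset of $(a,b)$, and by continuity on all of $(a,b)$. So $w$ is independent of time on the patch. Each increment $D_hw$ solves a wave equation with bounded potential and vanishes on $\mathbb R\times(a,b)$. The Gronwall argument behind (17), run in both directions from a point of the patch, gives $D_hw=0$.

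Thus (H1) holds outside a meagre set. Theorem 1(a) and (b) complete the proof. ∎

## VI. Observer Convergence

The output $y$ vanishes at every equilibrium, so it cannot tell equilibria apart. For the observer we therefore assume $f_w>-\pi^2/4$. Each constant input $u_s$ then has exactly one equilibrium $w^d$. Put $q^d=\langle g,w^d\rangle$ and $u_0=u_s+c_1q^d$. For every $c_1\ge0$, the Hessian of $\mathscr U$ is positive definite and $\mathcal S=\{w^d\}$. In particular, (H2) does not depend on $c_1$.

**Corollary 4.** *Let $f_w>-\pi^2/4$, let the patch be regular, and let (H1), (H2) hold with $R=\infty$. Let $k,c_2>0$.*

*(a) If $u-u_s$ and $y$ belong to $L^2(0,\infty)$, then plant and observer both converge to $(w^d,0)$ in $\mathcal X$, for every initial estimate. In particular, the observer error tends to zero.*

*(b) For every $c_1\ge0$, the law (3) makes $(w^d,0)$ globally asymptotically stable in $\mathcal X$, and (a) applies to this closed loop.*

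*(c) For each bounded set of initial states of plant and observer, there is $c_1^*>0$ such that (a) also applies to the observer-based law*

$$
u=u_s-c_1(\hat q-q^d)-c_2y,\qquad 0\le c_1<c_1^*.
$$

*Proof.* In (a) and (c), we use Sections II–IV with the pair $(u_s,0)$ in place of $(u_0,c_1)$.

(a) The observer is a copy of (1) with $\hat r=(u-u_s+ky)-k\hat y$. By (6), $\hat y,\hat r\in L^2$. Theorem 1 applies to both systems.

(b) Stability follows because $\mathscr H_{cl}$ is nonincreasing and has a nondegenerate minimum at $(w^d,0)$. Theorem 1(b) gives convergence and $q-q^d\in L^2$, so that $u-u_s\in L^2$.

(c) Put $\nu=-c_1(\hat q-q^d)$ and suppose that $\|\nu\|_{L^2(0,\tau)}\le1$. We have $r=\nu-c_2y$ and $\hat r=\nu+(k-c_2)y-k\hat y$. Applying (6) twice bounds the observer state on $[0,\tau]$ and the $L^2(0,\tau)$-norms of $y,\hat y,\hat r$. These bounds are independent of $\tau$ and $c_1$.

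There are $T\ge3$ and $\varepsilon'>0$, depending only on the bound for the state, with the following property. If $\int_{t-T}^{t+T}(\hat y^2+\hat r^2)\le\varepsilon'$, then $\hat w$ is so close to $w^d$ on $[t,t+3]$ that Lemma 1 applies to $\hat w-w^d$. Otherwise, letting $T\to\infty$ and $\varepsilon'\to0$ as in Step 1 of Subsection IV-B would produce a solution other than $w^d$ with input $u_s$ and zero output, contrary to (H1). Consequently,

$$
|\hat q(t)-q^d|^2\le C\int_{t-T}^{t+T}(\hat y^2+\hat r^2)\,ds,\qquad T\le t\le\tau-T.
$$

Indeed, this is the second version of Lemma 1 if the integral is at most $\varepsilon'$, and follows from boundedness otherwise.

Integration, together with boundedness on the two remaining intervals, gives $\|\hat q-q^d\|_{L^2(0,\tau)}\le C_*$, independently of $\tau$ and $c_1$. If $c_1<1/C_*$, the continuous function $\tau\mapsto\|\nu\|_{L^2(0,\tau)}$ can never reach $1$. Hence $\nu,y\in L^2(0,\infty)$, and (a) applies. ∎

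The hypotheses hold, for example, for $f=\sin w$ with the patch $[6/7,1]$. For any regular patch and given $u_s$, they also hold for $w^3+\psi$ with generic small $\psi\in\Psi$.

## VII. Conclusion and Outlook

For a regular patch without hidden motions or modes, rank-one damping drives a semilinear string to its equilibria in the energy norm, although the linear decay rate is not integrable. Precompactness follows because the nonlinear energy transfer nearly cancels over two round trips. Hidden motions and modes were excluded for a short end patch under a stiffness bound, and for any regular patch if the foundation is generic.

Three questions remain open. For patches with irrational end points, the estimate (9) is not available. For a prescribed superlinear force such as $w^3$, we have not shown that one fixed patch serves all energies. Finally, the observer has not been treated under persistent inputs, nor the observer-based loop for large $c_1$.
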